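# Uniformly Valid Ellipsoids from an Inconsistent Proximal Bootstrap

Claude

*Autonomous unpublished manuscript*

The proximal bootstrap of Li (2021) approximates the law of a regularized estimator by perturbing the score on a scale $\alpha_n\to0$ and applying the proximal mapping of the penalty. It is consistent when $\sqrt n\alpha_n\to\infty$. We ask what happens on the other side of this condition, and find that consistency is exchanged for uniform coverage.

We consider a fixed dimension, a convex loss, a nonrandom penalty level of order $n^{-1/2}$, and confidence ellipsoids that are centered at the regularized estimator and shaped by the Hessian. Suppose the score variance is proportional to the Hessian and the bootstrap starts from the unpenalized estimator. If $\sqrt n\alpha_n\to0$, the ellipsoid is uniformly asymptotically valid for every convex Lipschitz penalty. When the parameter may drift freely, no other scaling sequence has this property. In particular, the rate that gives consistency loses uniform validity at every kink of every such penalty.

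The reason is that a very small perturbation sees only a tangent plane of the penalty. This suggests a *linearized* proximal bootstrap, which replaces the penalty by the supporting hyperplane that the estimator itself selects. It has a closed form and no tuning sequence. Its ellipsoid for the whole parameter is uniformly valid for any nonsingular score variance, and its intervals for single coefficients are uniformly valid when the score variance is proportional to the Hessian. In Gaussian regression with a full-rank design and known variance, it is valid in finite samples, for every convex penalty at every nonrandom level. Thus one may treat the realized shrinkage as if it were a fixed, known bias, although its sampling error is as large as that of the estimator.

We also show that consistency does not guarantee even pointwise coverage. In a $2\times2$ trace regression where Li's theorem applies, the coverage of the equal-tailed 95 percent interval tends to zero.

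The closest work is that of Pötscher and Schneider (2010) and Ewald and Schneider (2018), who construct uniformly valid sets centered at the lasso. Their radius is nonrandom and is set by the worst of the $2^d$ sign vectors. In their Gaussian model, our radius is never larger, can be smaller by an arbitrary factor, and requires no maximization. Armstrong, Kolesár, and Kwon (2020) also use a worst-case bias, computed from a prior bound on the coefficients. The size corrections of Andrews and Guggenberger (2009) and McCloskey (2017) maximize over nuisance parameters. Hong and Li (2018) obtain one-sided uniform results for convex functionals at the slow rate, and Li (2025) obtains uniform coverage for constrained estimators from a criterion-based statistic. The regions of Bellec and Zhang (2021) rest on Stein's formula for Gaussian noise and can be smaller than ours in high dimensions.

It is known that the law of a shrinkage estimator cannot be estimated uniformly (Leeb and Pötscher 2006), and that restoring bootstrap consistency can do harm (Samworth 2003; Andrews and Guggenberger 2010). Our positive results are compatible with this because they do not estimate that law. They also do not shorten the sets available around the unpenalized estimator. Their purpose is to attach an honest error bound to the regularized estimate that is actually reported.

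Section I gives the inequality for proximal mappings on which the positive results rest. Section II defines the procedures and states the theorems, and Section III concludes. The Appendix contains examples and all proofs.

## I. Proximal Mappings and Their Duals

Let $H$ be positive definite, write $\|h\|_H^2=h'Hh$, and let $f$ be a proper closed convex function on $\mathbb R^d$. Define

$$
J_f(w)=\arg\min_h\Big\{f(h)+w'h+\tfrac12\|h\|_H^2\Big\}=prox_{H,f}(-H^{-1}w),\qquad p_f(w)=-w-HJ_f(w).
$$

The first-order condition says that $p_f(w)\in\partial f(J_f(w))$. Let $D(p)=\sup_h\{p'h-f(h)\}$ be the conjugate of $f$. For all $p$ and $h$,

$$
\tfrac12\|w+p\|_{H^{-1}}^2+D(p)\ \ge\ -f(h)-w'h-\tfrac12\|h\|_H^2,
$$

with equality at $(p,h)=(p_f(w),J_f(w))$. Hence

$$
p_f(w)=\arg\min_p\Big\{\tfrac12\|w+p\|_{H^{-1}}^2+D(p)\Big\},\qquad \|J_f(w)\|_H=\|w+p_f(w)\|_{H^{-1}}.\tag{1}
$$

For a $k\times d$ matrix $A$ of rank $k$, put $N_H(h)=\|Ah\|_{(AH^{-1}A')^{-1}}$. This equals $\|h\|_H$ when $A=I$. Fix $\tau\in(0,1)$. Given a random vector $W$ and a *fixed* $p$, let $q_\tau(p)$ be the $\tau$-quantile of $N_H(H^{-1}(W+p))$. It is the critical value that would be correct if the penalty were the linear function $p'h$. The following lemma allows us to evaluate it at the random point $p_f(W)$.

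**LEMMA 1:** *Suppose that $A=I$ and $W$ has any law, or that $A$ is arbitrary and $W\sim N(0,\sigma^2H)$. Then*

$$
P\big\{N_H(J_f(W))\le q_\tau(p_f(W))\big\}\ge\tau .
$$

The lemma uses the familiar fact that selection bias has a known sign. By (1), the subgradient is selected by minimizing the squared error plus a nonrandom term, so ignoring the selection can only overstate the error.

## II. Coverage of the Proximal Bootstrap

### A. Notation

The data are drawn under a sequence of laws $P_n$ with true parameters $\beta_n$. Stars denote bootstrap quantities, $P^*$ is probability given the data, and $\rightsquigarrow$ is weak convergence. The $\tau$-quantile of a distribution function $F$ is $\inf\{x:F(x)\ge\tau\}$. Bootstrap quantiles are those of the exact conditional law. We write $\chi^2_{k,\tau}(\nu)$ for the $\tau$-quantile of the chi-square law with $k$ degrees of freedom and noncentrality $\nu$.

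### B. Two Bootstrap Ellipsoids

The estimator is

$$
\hat\beta_n=\arg\min_\beta\Big\{\hat Q_n(\beta)+\frac{\lambda_n}{\sqrt n}r(\beta)\Big\}.
$$

Let $\hat l_n(\beta)$ be a subgradient of $\hat Q_n$, $\bar\beta_n$ an initial estimator, and $\bar H_n$ a positive definite Hessian estimate. Put $W_n^*=\sqrt n\{\hat l_n^*(\bar\beta_n)-\hat l_n(\bar\beta_n)\}$. Li's draw is $\hat\beta_n^*=\bar\beta_n+\alpha_nT_n^*$, where

$$
T_n^*=\arg\min_h\Big\{\lambda_n\frac{r(\bar\beta_n+\alpha_nh)-r(\bar\beta_n)}{\alpha_n}+W_n^{*\prime}h+\tfrac12\|h\|_{\bar H_n}^2\Big\}.\tag{2}
$$

We thus center the draws at $\bar\beta_n$. When $\sqrt n\alpha_n\to\infty$, this is asymptotically the same as centering them at $\hat\beta_n$.

The linearized proximal bootstrap replaces the first term of (2) by $\hat p_n'h$, where $\hat p_n=-\sqrt n\,\hat l_n(\hat\beta_n)$. For a smooth loss, $\hat p_n$ is the subgradient of $\lambda_nr$ in the estimator's first-order condition. The sequence $\alpha_n$ drops out, and the draw is

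$$
T_n^{\rm lin}=-\bar H_n^{-1}(W_n^*+\hat p_n).
$$

Either kind of draw yields a confidence set for $A\beta_n$,

$$
\Big\{\theta:\ \sqrt n\,\|A\hat\beta_n-\theta\|_{(A\bar H_n^{-1}A')^{-1}}\le\hat c_n\Big\},
$$

where $\hat c_n$ is the conditional $\tau$-quantile of $N_{\bar H_n}$ evaluated at the draw. We call these sets $C_n^{\rm prox}$ and $C_n^{\rm lin}$. When $k=1$ they are symmetric intervals.

*Remark 1:* One Newton step from $\hat\beta_n$ that ignores the penalty altogether, as in the one-step bootstrap of Davidson and MacKinnon (1999), gives the draw $-\bar H_n^{-1}(W_n^*-\hat p_n)$ when $\bar\beta_n=\hat\beta_n$. The limit law of $W_n^*$ is symmetric, so Theorem 1 below holds for this draw as well.

### C. Assumptions

The first assumption describes the optimization problem. It allows the $\ell_1$ norm, the nuclear norm, and nonsmooth losses such as the check function.

**ASSUMPTION 1:** *The dimension $d$ is fixed, $\hat Q_n$ is convex, and $r:\mathbb R^d\to\mathbb R$ is convex and Lipschitz. The positive sequences $\lambda_n$ and $\alpha_n$ are nonrandom, with $\lambda_n\to\lambda\in[0,\infty)$ and $\alpha_n\to0$.*

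The second is the usual quadratic expansion, taken along $P_n$. It involves only the loss.

**ASSUMPTION 2:** *There are positive definite $H$ and $\Sigma$ such that $W_n=\sqrt n\,\hat l_n(\beta_n)\rightsquigarrow W\sim N(0,\Sigma)$ and, for each $h$,*

$$
n\hat Q_n(\beta_n+h/\sqrt n)-n\hat Q_n(\beta_n)=W_n'h+\tfrac12\|h\|_H^2+o_p(1).
$$

The third says that the bootstrap works for the score.

**ASSUMPTION 3:** *$\sqrt n(\bar\beta_n-\beta_n)=O_p(1)$, $\bar H_n\to_pH$, and the conditional law of $W_n^*$ converges weakly in probability to $N(0,\Sigma)$.*

A sequence $P_n$, possibly indexed by a subsequence of sample sizes, is *regular* if it satisfies Assumptions 2 and 3. A confidence set is *uniformly valid* if the lower limit of its coverage is at least $\tau$ along every regular sequence in the model. This gives the usual uniformity over any class of laws in which every sequence has a regular subsequence. Nothing restricts the position of $\beta_n$ relative to the kinks of $r$.

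For the negative results we need the parameter to be able to drift. A model is *rich* if every convergent sequence $\beta_n$ is the parameter of a regular sequence, with the same $H$ and $\Sigma$. Finally, the initial estimator is *unpenalized* if $\sqrt n(\bar\beta_n-\beta_n)=-H^{-1}W_n+o_p(1)$. The minimizer of $\hat Q_n$ qualifies, and so does $\hat\beta_n-\bar H_n^{-1}\hat l_n(\hat\beta_n)$.

### D. Results

The first theorem concerns the linearized draws. We write $\Sigma\propto H$ when $\Sigma=\sigma^2H$ along every regular sequence of the model.

**THEOREM 1:** *Suppose Assumption 1 holds, and that $A=I$ or $\Sigma\propto H$. Then $C_n^{\rm lin}$ is uniformly valid. Its coverage tends to $\tau$ along every regular sequence for which $\beta_n$ converges to a point where $r$ is differentiable.*

The second theorem answers our question about the scaling sequence in Li's own algorithm.

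**THEOREM 2:** *Suppose Assumption 1 holds and $A=I$. In (i) and (ii), suppose also that $\Sigma\propto H$ and that $\bar\beta_n$ is unpenalized.*

*(i) If $\sqrt n\alpha_n\to0$, then $C_n^{\rm prox}$ is uniformly valid for every $r$ and $\lambda$.*

*(ii) If $\sqrt n\alpha_n\not\to0$ and the model is rich, then $C_n^{\rm prox}$ is not uniformly valid for $r=\|\cdot\|_1$ and any sufficiently small $\lambda>0$.*

*(iii) Suppose $\sqrt n\alpha_n\to\infty$, $\lambda>0$, and the model is rich. If $r$ is not differentiable at $\beta_0$, then along some regular sequence with $\beta_n\to\beta_0$ the coverage of $C_n^{\rm prox}$ has a limit strictly below $\tau$.*

The procedures in Theorems 1 and 2(i) are inconsistent at every kink when $\lambda>0$, as noted after the proof of (iii). Their limiting radius is at least $q_\tau(0)$ by Anderson's (1955) inequality, and $q_\tau(0)$ is the radius needed around the unpenalized estimator.

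For least squares, the limit argument is unnecessary. The next theorem allows any dimension $d\le n$, any penalty level, and constraints.

**THEOREM 3:** *Let $y=X\beta_0+\varepsilon$, with $X$ nonrandom of rank $d$. Take $\hat Q_n(\beta)=\|y-X\beta\|^2/2n$ and $\bar H_n=H=X'X/n$. Let $r$ be any proper closed convex function and $\lambda_n>0$ any constant.*

*(i) Let $A=I$ and let $\varepsilon$ have any law. With $W_n=-X'\varepsilon/\sqrt n$, put*

$$
\Delta_n=\sup_{p,\,c}\big|P^*(\|W_n^*+p\|_{H^{-1}}\le c)-P(\|W_n+p\|_{H^{-1}}\le c)\big|.
$$

*For every $\beta_0$ and $\delta\in[0,\tau)$, $P(\beta_0\in C_n^{\rm lin})\ge\tau-\delta-P(\Delta_n>\delta)$.*

*(ii) Let $\varepsilon\sim N(0,\sigma^2I_n)$, let $\tilde\beta_n$ be the least squares estimator, and put $M=\{\sigma^2A(X'X)^{-1}A'\}^{-1}$. For every $\beta_0$ and $A$,*

$$
P\Big\{\|A(\hat\beta_n-\beta_0)\|_M^2\le\chi^2_{k,\tau}\big(\|A(\hat\beta_n-\tilde\beta_n)\|_M^2\big)\Big\}\ge\tau .
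$$

*(iii) The Hessian norm cannot be replaced in (i). Let $d\ge2$, and measure both the error and the draw in a norm that is not proportional to $\|\cdot\|_H$. Then there are a convex penalty and a degenerate Gaussian error law for which coverage at $\beta_0=0$ is below $\tau$, even though $W_n^*$ has exactly the law of $W_n$.*

*Remark 2:* When the law of $W_n$ is known, $q_\tau(\hat p_n)$ is the smallest radius that depends only on $\hat p_n$ and is valid for all convex penalties. Indeed, the linear penalty with $\hat p_n\equiv p$ requires a radius of at least $q_\tau(p)$.

The last theorem returns to the consistent rate and to a fixed law. Let $\mathcal J$ be the limit in law of $\sqrt n(\hat\beta_n-\beta_0)$. For a vector $a\ne0$, the interval used in Li's simulations is

$$
I_n=\big[a'\hat\beta_n-c_{(1+\tau)/2}/\sqrt n,\ \ a'\hat\beta_n-c_{(1-\tau)/2}/\sqrt n\big],
$$

where $c_\gamma$ is the conditional $\gamma$-quantile of $a'(\hat\beta_n^*-\hat\beta_n)/\alpha_n$.

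**THEOREM 4:** *Suppose Assumptions 1–3 hold at a fixed law, and $\sqrt n\alpha_n\to\infty$.*

*(i) The law of $a'\mathcal J$ can have an atom only at zero. If neither of its $(1\pm\tau)/2$ quantiles is zero, the coverage of $I_n$ tends to $\tau$.*

*(ii) Consider least squares with a nuclear norm penalty and $\lambda_n=6$ in the $2\times2$ trace regression $y_i=tr(\Theta_0'X_i)+\varepsilon_i$, with i.i.d. data and $\Theta_0=\mathrm{diag}(1,0)$. Let the entries of $X_i$ be jointly normal with zero means, unit variances, and correlations $1/2$, and let $\varepsilon_i\sim N(0,1)$ be independent of $X_i$. The coverage of the 95 percent interval $I_n$ for the $(2,2)$ entry tends to zero.*

The failure in (ii) comes from the curvature of the set of singular matrices. On the atom, the normalized estimate has a second-order term of size $n^{-1/2}$. The draws magnify this term to size $\alpha_n$, and more than 97.5 percent of them give it the same sign. Since $\Sigma=H$ in this model, the linearized interval is uniformly valid in it.

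## III. Conclusion

The scaling sequence of the proximal bootstrap serves two purposes that conflict. Large values of $\sqrt n\alpha_n$ give consistency. Under the conditions of Theorem 2, only vanishing values give uniformly valid ellipsoids for all convex Lipschitz penalties. Linearizing the penalty at the estimate gives that validity without a scaling sequence. We have not treated penalty levels with a random limit, such as those chosen by cross-validation, or subvectors when the score variance is not proportional to the Hessian.

## REFERENCES

Anderson, T. W. 1955. "The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities." *Proceedings of the American Mathematical Society* 6 (2): 170–76.

Andrews, Donald W. K., and Patrik Guggenberger. 2009. "Hybrid and Size-Corrected Subsampling Methods." *Econometrica* 77 (3): 721–62.

Andrews, Donald W. K., and Patrik Guggenberger. 2010. "Asymptotic Size and a Problem with Subsampling and with the m out of n Bootstrap." *Econometric Theory* 26 (2): 426–68.

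Armstrong, Timothy B., Michal Kolesár, and Soonwoo Kwon. 2020. "Bias-Aware Inference in Regularized Regression Models." arXiv:2012.14823.

Bach, Francis R. 2008. "Consistency of Trace Norm Minimization." *Journal of Machine Learning Research* 9: 1019–48.

Bellec, Pierre C., and Cun-Hui Zhang. 2021. "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference." *Annals of Statistics* 49 (4): 1864–1903.

Davidson, Russell, and James G. MacKinnon. 1999. "Bootstrap Testing in Nonlinear Models." *International Economic Review* 40 (2): 487–508.

Ewald, Karl, and Ulrike Schneider. 2018. "Uniformly Valid Confidence Sets Based on the Lasso." *Electronic Journal of Statistics* 12 (1): 1358–87.

Hong, Han, and Jessie Li. 2018. "The Numerical Delta Method." *Journal of Econometrics* 206 (2): 379–94.

Leeb, Hannes, and Benedikt M. Pötscher. 2006. "Performance Limits for Estimators of the Risk or Distribution of Shrinkage-Type Estimators, and Some General Lower Risk-Bound Results." *Econometric Theory* 22 (1): 69–97.

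Li, Jessie. 2021. "The Proximal Bootstrap for Finite-Dimensional Regularized Estimators." *AEA Papers and Proceedings* 111: 616–20.

Li, Jessie. 2025. "The Proximal Bootstrap for Constrained Estimators." *Journal of Statistical Planning and Inference* 236.

McCloskey, Adam. 2017. "Bonferroni-Based Size-Correction for Nonstandard Testing Problems." *Journal of Econometrics* 200 (1): 17–35.

Pollard, David. 1991. "Asymptotics for Least Absolute Deviation Regression Estimators." *Econometric Theory* 7 (2): 186–99.

Pötscher, Benedikt M., and Ulrike Schneider. 2010. "Confidence Sets Based on Penalized Maximum Likelihood Estimators in Gaussian Regression." *Electronic Journal of Statistics* 4: 334–60.

Rockafellar, R. Tyrrell. 1970. *Convex Analysis.* Princeton: Princeton University Press.

Samworth, Richard. 2003. "A Note on Methods of Restoring Consistency to the Bootstrap." *Biometrika* 90 (4): 985–90.

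van der Vaart, Aad W., and Jon A. Wellner. 1996. *Weak Convergence and Empirical Processes.* New York: Springer.

Watson, G. A. 1992. "Characterization of the Subdifferential of Some Matrix Norms." *Linear Algebra and Its Applications* 170: 33–45.

# Appendix

## 1 Examples

### 1.1 Lasso and trace regression

For least squares, with matrices stacked into vectors in the case of trace regression,

$$
\bar H_n=\frac1n\sum_ix_ix_i',\qquad \hat p_n=\frac1{\sqrt n}\sum_ix_i(y_i-x_i'\hat\beta_n)=\sqrt n\,\bar H_n(\tilde\beta_n-\hat\beta_n).
$$

Fix a law for i.i.d. $(x_i,\varepsilon_i)$ with finite fourth moments, $E[x_i\varepsilon_i]=0$, and nonsingular $H=E[x_ix_i']$ and $\Sigma=E[\varepsilon_i^2x_ix_i']$. Then $W_n$ and $\bar H_n$ do not depend on $\beta_n$. Evaluating the multinomial bootstrap score at a $\sqrt n$-consistent estimator instead of $\beta_n$ changes $W_n^*$ by $O_p(n^{-1/2})$. Hence every sequence $\beta_n$ is regular and the model is rich. Homoskedasticity gives $\Sigma\propto H$.

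For the lasso with Gaussian errors, Ewald and Schneider (2018, Propositions 4 and 5) use the noncentrality $\lambda_n^2\max_{s\in\{\pm1\}^d}s'H^{-1}s/\sigma^2$. Theorem 3(ii) uses $\hat p_n'H^{-1}\hat p_n/\sigma^2$, which is never larger because $\|\hat p_n\|_\infty\le\lambda_n$. Take two standardized regressors with correlation $\varrho>0$, and $\sigma=1$. Their noncentrality is $2\lambda_n^2/(1-\varrho)$. When both estimated coefficients are positive, ours is $2\lambda_n^2/(1+\varrho)$, so the ratio of the radii is unbounded as $\varrho\to1$.

For a single coefficient with $\varrho=0.9$ and $\lambda_n=1$, their Table 1 gives a half-length of 13.8, in units of $n^{-1/2}$. Theorem 3(ii) gives 13.8 when the estimated signs are opposite and 4.6 when they agree. The least squares half-length is 4.5.

### 1.2 Quantile and support vector regression

For a convex loss of the residual with derivative $\psi$, we have $\hat p_n=n^{-1/2}\sum_ix_i\psi(y_i-x_i'\hat\beta_n)$. Any subgradient may be used at the kinks of the loss. Under Assumptions 2 and 3, Theorem 1 applies with the same $\bar H_n$ and $W_n^*$ that Li's procedure requires, and no draw needs an optimization.

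## 2 Proofs

The substitutions $h\mapsto H^{1/2}h$, $w\mapsto H^{-1/2}w$, and $p\mapsto H^{-1/2}p$ reduce any statement about $J_f$ to the case $H=I$. We use this where indicated.

### 2.1 Proof of Lemma 1

Take $H=I$. Then $N_H(h)=\|\Pi h\|$, where $\Pi$ projects onto the row space of $A$. In both cases of the lemma, $\Pi W$ is independent of $(I-\Pi)W$, and we condition on the latter. The function

$$
D_1(p)=D(p)+\tfrac12\|(I-\Pi)(W+p)\|^2
$$

is then nonrandom. Write $\hat p=p_f(W)$. By (1),

$$
U:=\tfrac12\|\Pi(W+\hat p)\|^2+D_1(\hat p)\le\tfrac12\|\Pi(W+p)\|^2+D_1(p)\quad\text{for every }p .
$$

Let $u$ be the conditional $\tau$-quantile of $U$. Taking quantiles at each fixed $p$ gives $u\le\frac12q_\tau(p)^2+D_1(p)$. This inequality between nonrandom quantities holds for all $p$, so it holds at $p=\hat p$, where $D_1$ is finite. On the event $\{U\le u\}$,

$$
\tfrac12\|\Pi J_f(W)\|^2=U-D_1(\hat p)\le u-D_1(\hat p)\le\tfrac12q_\tau(\hat p)^2 .
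$$

That event has conditional probability at least $\tau$. ∎

### 2.2 Limits along a regular sequence

**LEMMA 2:** *Let $g_n$ and $g$ be finite convex functions with $g_n\to g$ pointwise.*

*(a) If $H_n\to H$ and $w_n\to w$, then $J_{g_n}(w_n)$, computed with $H_n$, converges to $J_g(w)$.*

*(b) If $y_n\to y$, $0<t_n\to0$, and $g$ is differentiable at $y$, then $\{g_n(y_n+t_nh)-g_n(y_n)\}/t_n\to\nabla g(y)'h$.*

*(c) Suppose $V_n\rightsquigarrow W\sim N(0,\Sigma)$, and $\psi_n(w_n)\to\psi(w)$ whenever $w_n\to w$, with $\psi$ real and continuous. Then every quantile of $\psi_n(V_n)$ converges to that of $\psi(W)$.*

*Proof.* Pointwise convergence of convex functions is locally uniform (Rockafellar 1970, Theorem 10.8). Part (a) follows because the limit objective is strongly convex.

In (b), the quotient lies between $\xi_n'h$ and $\zeta_n'h$ for any $\xi_n\in\partial g_n(y_n)$ and $\zeta_n\in\partial g_n(y_n+t_nh)$. Both subgradients converge to $\nabla g(y)$ (Rockafellar 1970, Theorem 24.5).

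In (c), $\psi_n(V_n)\rightsquigarrow\psi(W)$. The support of $\psi(W)$ is an interval, so its quantile function is continuous on $(0,1)$. ∎

Along a regular sequence, define

$$
f_n(h)=\lambda_n\sqrt n\,\{r(\beta_n+h/\sqrt n)-r(\beta_n)\}.
$$

These functions are convex, uniformly Lipschitz, and zero at the origin. Every subsequence therefore has a further subsequence along which $f_n$ converges locally uniformly to a convex $f$. It suffices to work along such subsequences.

**LEMMA 3:** *If $f_n\to f$, then $\sqrt n(\hat\beta_n-\beta_n)=J_f(W_n)+o_p(1)$ and $\hat p_n=p_f(W_n)+o_p(1)$.*

*Proof.* Let $G_n(h)$ be the left side of the expansion in Assumption 2. By the convexity lemma (Pollard 1991), applied to $G_n(h)-W_n'h$, the expansion is uniform on compact sets.

The function $f(h)+W_n'h+\frac12\|h\|_H^2$ exceeds its minimum by at least $\epsilon^2/2$ on the $H$-sphere of radius $\epsilon$ around $J_f(W_n)=O_p(1)$. Since $G_n+f_n$ is convex, its minimizers lie inside that sphere with probability tending to one. This is the first claim.

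Next, $-\hat p_n$ is a subgradient of $G_n$ at $x=\sqrt n(\hat\beta_n-\beta_n)$. Uniformly over unit vectors $e$,

$$
-\hat p_n'e\le\frac{G_n(x+\epsilon e)-G_n(x)}{\epsilon}=(W_n+Hx)'e+O(\epsilon)+\frac{o_p(1)}{\epsilon}.
$$

As $\epsilon>0$ is arbitrary, $\hat p_n=-W_n-Hx+o_p(1)$. ∎

We apply Lemma 2 to random arguments through the extended continuous mapping theorem (van der Vaart and Wellner 1996, Theorem 1.11.1), regarding $\bar H_n$ and the conditional law of $W_n^*$ as arguments with constant limits.

### 2.3 Proof of Theorem 1

By Lemmas 2 and 3,

$$
\big(N_{\bar H_n}(\sqrt n(\hat\beta_n-\beta_n)),\ \hat c_n\big)\rightsquigarrow\big(N_H(J_f(W)),\ q_\tau(p_f(W))\big).
$$

For $\tau'<\tau$ we have $q_{\tau'}(p)<q_\tau(p)$ for every $p$, because $N_H(H^{-1}(W+p))$ has a continuous law. By the portmanteau theorem and Lemma 1, the lower limit of the coverage is at least

$$
P\{N_H(J_f(W))<q_\tau(p_f(W))\}\ge P\{N_H(J_f(W))\le q_{\tau'}(p_f(W))\}\ge\tau'.
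$$

Now let $\tau'\uparrow\tau$.

If $\beta_n\to\beta_0$ and $r$ is differentiable at $\beta_0$, Lemma 2(b) gives $f(h)=\lambda\nabla r(\beta_0)'h$. Then $p_f$ is constant and the limiting coverage is $\tau$. ∎

### 2.4 Proof of Theorem 2

Put $t_n=\sqrt n\alpha_n$ and $Y_n=\sqrt n(\bar\beta_n-\beta_n)$. The penalty term in (2) equals

$$
\{f_n(Y_n+t_nh)-f_n(Y_n)\}/t_n.\tag{3}
$$

In (i) and (ii), $Y_n\rightsquigarrow Y=-H^{-1}W$ jointly with $W_n$. Also $q_\tau(p)^2=\sigma^2\chi^2_{d,\tau}(\|p\|_{H^{-1}}^2/\sigma^2)$, which is increasing in $\|p\|_{H^{-1}}$.

*Part (i).* A finite convex function is differentiable almost everywhere, so $f$ is differentiable at $Y$ almost surely. By Lemma 2(b), the limit of (3) is $\nabla f(Y)'h$. Hence $\hat c_n\rightsquigarrow q_\tau(\nabla f(Y))$, jointly with the estimator.

Write $\hat p=p_f(W)$, so that $Y-J_f(W)=H^{-1}\hat p$. Monotonicity of $\partial f$ gives

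$$
(\nabla f(Y)-\hat p)'H^{-1}\hat p\ge0 .
$$

By the Cauchy–Schwarz inequality, $\|\nabla f(Y)\|_{H^{-1}}\ge\|\hat p\|_{H^{-1}}$. The limiting radius is therefore at least $q_\tau(\hat p)$, and the argument for Theorem 1 applies.

*Part (iii).* Let $K=\lambda\,\partial r(\beta_0)$, a compact convex set with more than one point. Its support function $f_0$ is $\lambda$ times the directional derivative of $r$ at $\beta_0$. Choose a point $v$ where $f_0$ is differentiable and put $p=\nabla f_0(v)\in K$. Let $\beta_n=\beta_0+\delta_nv$ with $\delta_n=(\alpha_n/\sqrt n)^{1/2}$, so that $\sqrt n\delta_n\to\infty$ and $\delta_n/\alpha_n\to0$.

Apply Lemma 2(b) to $g_n(x)=\lambda_n\{r(\beta_0+\delta_nx)-r(\beta_0)\}/\delta_n$, which converges to $f_0$, at the point $v$ with step $1/(\sqrt n\delta_n)$. This gives $f_n(h)\to p'h$. The norm of the estimation error thus converges in law to $\|W+p\|_{H^{-1}}$.

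On the other hand, $\bar\beta_n-\beta_0=o_p(\alpha_n)$ and $r$ is Lipschitz, so the penalty term in (2) converges in probability to $f_0(h)$. The conjugate of $f_0$ is the convex indicator of $K$. By (1) and Lemma 2, $\hat c_n\to_pc_K$, the $\tau$-quantile of $\min_{\xi\in K}\|W+\xi\|_{H^{-1}}$.

The coverage therefore tends to $P(\|W+p\|_{H^{-1}}\le c_K)$. If $c_K=0$, this is zero. If $c_K>0$, the convex body $\{w:\min_{\xi\in K}\|w+\xi\|_{H^{-1}}\le c_K\}$ has probability exactly $\tau$, because its boundary is null. It properly contains the closed ball $\{w:\|w+p\|_{H^{-1}}\le c_K\}$, and the difference has nonempty interior. So the limit is below $\tau$.

The last argument shows that $q_\tau(p)>c_K$ for every $p\in K$. At the fixed parameter $\beta_0$, the limiting radii in Theorem 1 (with $A=I$) and part (i) have the form $q_\tau(p)$ with $p\in K$, while $c_K$ is the true limiting quantile. This proves the inconsistency mentioned in Section II.

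*Part (ii).* Pass to a subsequence on which $t_n\to t\in(0,\infty]$. Part (iii) covers $t=\infty$, so let $t<\infty$.

Choose $s\in\{\pm1\}^d$ to maximize $\|s\|_{H^{-1}}$, with $s_1=1$. Put

$$
\omega^2=(H^{-1})_{11},\qquad p^+=\lambda s,\qquad p^-=p^+-2\lambda e_1,\qquad c=q_\tau(p^+).
$$

Comparing $s$ with $s-2e_1$ shows that $(H^{-1}s)_1\ge\omega^2>0$. For all sufficiently small $\lambda>0$ we can choose $\epsilon>0$ with

$$
\epsilon+\lambda(H^{-1}s)_1<t\,\omega\,q_\tau(0)\le t\,\omega c.\tag{4}
$$

Let $b=\omega c+\epsilon$ and $\beta_n=(b/\sqrt n,s_2,\dots,s_d)'$. Then

$$
f(h)=\lambda\Big(|b+h_1|-b+\sum_{j\ge2}s_jh_j\Big).
$$

On the ball $\|h\|_H\le c$ we have $b+h_1\ge\epsilon$, so the gradient of $f$ is $p^+$ there. Hence the event $E=\{\|J_f(W)\|_H\le c\}$ equals $\{\|W+p^+\|_{H^{-1}}\le c\}$. It has probability $\tau$, and on it $J_f(W)=Y-H^{-1}p^+$.

Let $g_y(h)=\{f(y+th)-f(y)\}/t$, and let $\rho(y)$ be the $\tau$-quantile of $\|J_{g_y}(W)\|_H$. By (3) and Lemma 2, $\rho$ is continuous and $\hat c_n\rightsquigarrow\rho(Y)$ jointly with the estimator.

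Take $\xi\in\partial f(y)=\partial g_y(0)$ and write $T=J_{g_y}(w)$. Monotonicity of $\partial g_y$ gives $\|T\|_H^2\le-(w+\xi)'T$, and so

$$
\|J_{g_y}(w)\|_H\le\|w+\xi\|_{H^{-1}}.\tag{5}
$$

Since $\xi\in[-\lambda,\lambda]^d$, it follows that $\rho(y)\le q_\tau(\xi)\le c$. The limiting coverage event $\{\|J_f(W)\|_H\le\rho(Y)\}$ is thus contained in $E$. We show that it omits a part of $E$ with positive probability.

Put $h^0=-cH^{-1}e_1/\omega$ and $y^0=h^0+H^{-1}p^+$. Then $\|h^0\|_H=c$, so $y^0$ lies on the boundary of the ellipsoid of values of $Y$ that make up $E$. By (4),

$$
b+y_1^0>0\qquad\text{and}\qquad b+y_1^0+th_1^0<0 .
$$

The first inequality and (5) show that $\|J_{g_{y^0}}(w)\|_H<c$ on the set $\{\|w+p^+\|_{H^{-1}}<c\}$, which has probability $\tau$.

The second inequality shows that, for small $\eta>0$, the gradient of $g_{y^0}$ at $(1-\eta)h^0$ is $p^-$. So at $w=-(1-\eta)Hh^0-p^-$ we have $\|J_{g_{y^0}}(w)\|_H=(1-\eta)c<c$, whereas

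$$
\|w+p^+\|_{H^{-1}}=(1-\eta)c+2\lambda\omega>c .
$$

Both strict inequalities persist in a neighborhood of this $w$. Therefore $P(\|J_{g_{y^0}}(W)\|_H<c)>\tau$, which gives $\rho(y^0)<c$.

By continuity, $\rho(Y)<\|J_f(W)\|_H$ whenever $Y$ is close to $y^0$, and this happens on a part of $E$ with positive probability. The portmanteau theorem for closed sets shows that the upper limit of the coverage along the subsequence is below $\tau$. ∎

### 2.5 Proof of Theorem 3

With $f(h)=\lambda_n\sqrt n\,r(\beta_0+h/\sqrt n)$, we have the exact identities $\sqrt n(\hat\beta_n-\beta_0)=J_f(W_n)$ and $\hat p_n=p_f(W_n)$.

*Part (i).* On $\{\Delta_n\le\delta\}$, the bootstrap $\tau$-quantile of $\|W_n^*+p\|_{H^{-1}}$ is at least $q_{\tau-\delta}(p)$, for all $p$ at once. Apply Lemma 1 at level $\tau-\delta$.

*Part (ii).* Here $W_n\sim N(0,\sigma^2H)$, and $q_\tau(p)^2=\sigma^2\chi^2_{k,\tau}(N_H(H^{-1}p)^2/\sigma^2)$. Apply Lemma 1, using $H^{-1}\hat p_n=\sqrt n(\tilde\beta_n-\hat\beta_n)$.

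*Part (iii).* Take $H=I$ and call the other norm $\phi$. If $\nabla\phi(x)$ were parallel to $x$ almost everywhere, the locally Lipschitz function $\phi(x)/\|x\|$ would have zero gradient on the connected set $\mathbb R^d\setminus\{0\}$ and would be constant. So there is a point $e$ at which $\nabla\phi(e)$ exists and is linearly independent of $e$.

Choose $v$ with $v'e>0>v'\nabla\phi(e)$. After shrinking $v$, we have $v'e>\|v\|^2$ and $\phi(e+v)<\phi(e-v)$. Choose the errors so that $W_n=-Ze$ with $Z\sim N(0,1)$, and the penalty so that

$$
f(h)=\frac{(v'h)^2}{2\,v'(e-v)} .
$$

The first-order condition gives $J_f(W_n)=Z(e-v)$ and $\hat p_n=Zv$. The draw is $Z^*e-Zv$, where $Z^*$ is an independent copy of $Z$.

The convex function $x\mapsto\phi(xe-v)$ is smaller at $-1$ than at $1$. It is therefore below $\phi(e-v)$ on an interval $(-\kappa,1)$ with $\kappa>1$. So the draw has a smaller norm than the error whenever $Z^*/Z\in(-\kappa,1)$. Coverage then requires $\Phi(|Z|)-\Phi(-\kappa|Z|)\le\tau$. This event has probability less than $\tau$, because $\Phi(|Z|)-\Phi(-|Z|)$ is uniform and $\kappa>1$. ∎

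### 2.6 Proof of Theorem 4

Let $K$ and $f_0$ be as in the proof of Theorem 2(iii), with $K$ now allowed to be a single point. At a fixed law $f_n\to f_0$, so $\mathcal J=J_{f_0}(W)$. As in that proof, the penalty term in (2) converges to $f_0$. Hence $T_n^*$, $(\hat\beta_n^*-\hat\beta_n)/\alpha_n$, and $(\hat\beta_n^*-\beta_0)/\alpha_n$ all converge conditionally to $\mathcal J$, as in Li's Theorem 1.

*Part (i).* Take $H=I$ and put $z=-w$. By (1), $J_{f_0}(w)=R(z):=z-\mathrm{proj}_K(z)$. The map $R$ is Lipschitz and is the gradient of $\frac12\mathrm{dist}(z,K)^2$, so it has a symmetric Jacobian $\nabla R$ almost everywhere.

Since $R(z+sR(z))=(1+s)R(z)$ for $s\ge0$, we have $(\nabla R)R=R$. Almost everywhere on a level set $\{a'R=x\}$, the gradient $(\nabla R)a$ of the Lipschitz function $a'R$ vanishes. At such points $x=a'R=a'(\nabla R)R=0$. So the level sets with $x\ne0$ are null, and zero is the only possible atom.

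The bootstrap quantiles converge by Lemma 2(c). If their limits are nonzero, they are continuity points of the law of $a'\mathcal J$, and the coverage tends to $\tau$.

*Part (ii).* The subdifferential of the nuclear norm at $\Theta_0$ is $\{\mathrm{diag}(1,x):|x|\le1\}$, and at an invertible matrix it consists of one orthogonal matrix (Watson 1992). Thus $f_0(h)=6(h_{11}+|h_{22}|)$. As in Bach (2008), we read the rank of a solution from its subgradient: a solution is singular if its subgradient $p$ satisfies $|\det p|<36$.

Here $H=\Sigma=\frac12(I_4+\iota\iota')$, where $\iota$ is a vector of ones. The block of $H$ for the coordinates $B=(11,12,21)$ has inverse $2I_3-\frac12\iota\iota'$. Define

$$
u(w)=-(2I_3-\tfrac12\iota\iota')(w_B+6e_1),\qquad \pi(w)=-w_{22}-\tfrac12\iota'u(w).
$$

By the first-order condition, if $|\pi(w)|\le6$ then $J_{f_0}(w)=(u(w),0)$ and $p_{f_0}(w)=\mathrm{diag}(6,\pi(w))$. If $|\pi(w)|>6$, the $(2,2)$ entry of $J_{f_0}(w)$ is nonzero.

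Both $u_{12}(W)$ and $u_{21}(W)$ are $N(3,3/2)$, and $\pi(W)$ is $N(3/2,5/8)$. Hence

$$
P\{|\pi(W)|<6,\ u_{12}(W)>0,\ u_{21}(W)>0\}\ge1-2\Phi(-\sqrt6)-2\Phi(-5.6)>0.985 .
$$

Let $h^*=(\hat\Theta_n^*-\Theta_0)/\alpha_n$ and $p^*=-W_n^*-\bar H_nT_n^*$. Then $p^*$ is a subgradient of $6\|\cdot\|_*$ at $\hat\Theta_n^*$, and $(h^*,p^*)$ converges conditionally to $(J_{f_0}(W),p_{f_0}(W))$. By the portmanteau theorem for open sets, there are $\eta>0$ and $L<\infty$ such that, with probability tending to one,

$$
P^*\{|\det p^*|<36,\ \ h_{12}^*h_{21}^*>\eta,\ \ \|h^*\|<L\}>0.98 .
$$

On this bootstrap event $\hat\Theta_n^*$ is singular. For large $n$, therefore,

$$
\frac{\hat\Theta^*_{n,22}}{\alpha_n}=\frac{\alpha_nh_{12}^*h_{21}^*}{1+\alpha_nh_{11}^*}\in\big[\tfrac12\eta\alpha_n,\ 2L^2\alpha_n\big].
$$

The conditional mass outside this interval is below $0.025$, so the interval contains both the 2.5 and the 97.5 percent quantile of $\hat\Theta^*_{n,22}/\alpha_n$. Apart from an event of vanishing probability, $0\in I_n$ then implies

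$$
(1+t_n^{-1})\sqrt n\,\hat\Theta_{n,22}\in\big[\tfrac12\eta\alpha_n,\ 2L^2\alpha_n\big].\tag{6}
$$

Fix $\delta>0$ and apply Lemma 3. On $\{|\pi(W_n)|<6-\delta\}$, we have $|\det\hat p_n|<36$ except with vanishing probability, so $\hat\Theta_n$ is singular. Then

$$
\sqrt n\,\hat\Theta_{n,22}=\sqrt n\,\hat\Theta_{n,12}\hat\Theta_{n,21}/\hat\Theta_{n,11}=O_p(n^{-1/2})=o_p(\alpha_n),
$$

which is too small for (6). On $\{|\pi(W_n)|>6+\delta\}$, $\sqrt n\,\hat\Theta_{n,22}$ is bounded away from zero in probability, which is too large for (6).

The upper limit of the coverage is thus at most $P\{6-\delta\le|\pi(W)|\le6+\delta\}$. Letting $\delta\downarrow0$ completes the proof. ∎
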